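\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\Ybar}{\bar{Y}}
\newcommand{\Sbar}{\bar{S}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\defeq}{\mathrel{\mathop{:}}=}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\nnz}{nnz}
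\DeclareMathOperator{\mat}{mat}

\title{\LARGE \bf Approximating Third-Order Newton Steps\\ with $\Ot(\sqrt n)$ Tensor Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The third-order Newton method moves to the local minimum of a cubic Taylor model. We determine how much third-order information the local minimization of a cubic requires. Given an $n$-variate cubic that has a local minimum, our randomized algorithm finds an approximate second-order point, and approximates the minimum itself when it is strict. It contracts the third-derivative tensor with a vector or a matrix $\Ot(\sqrt n)$ times, each time at about the cost of a Hessian evaluation, and performs $\Ot(\sqrt n)$ dense matrix operations in exact arithmetic. No starting point is needed. The accuracy and the given bounds on the size and conditioning of the minimum enter only through logarithms. When non-strict minima are allowed, we prove that $\Omega(\sqrt n)$ contractions are necessary. The main tool is a new method for linear matrix inequalities. It has the square-root iteration count of interior point methods, but between logarithmically many restarts its scaling matrix can be tracked with $O(1)$ rank-one updates per iteration on average.
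\end{abstract}

\section{Introduction}\label{Sec: Introduction}

An iteration of Newton's method costs one Hessian evaluation and one linear solve, and any method of higher order has to be measured against this. Higher-order methods have mostly been made tractable by regularizing the Taylor model until it is convex~\cite{nesterov,acz}. Order three admits another route, because Ahmadi and Zhang~\cite{az} proved that a local minimum of a cubic polynomial can be found by semidefinite programming (SDP). Zhang~\cite{zhang} studied the method that moves to the local minimum of the unregularized cubic model. He proved its local cubic convergence and observed wider and less fragmented basins of attraction than those of Newton's method. Cai, Zhu, Cartis and Zardini~\cite{cai} later gave a globally convergent version.

The obstacle to using this method is the cost of a step. Forming the tensor of third derivatives in $n$ variables takes about $n$ Hessian evaluations, and an SDP remains to be solved afterwards. The conclusion of \cite{zhang} accordingly asks whether the benefits of the method can be kept without an SDP solve, for example by using partial third-order information. Zhang~\cite{zhangipm} recently showed that, given a point with positive definite Hessian, path following in the original variables takes $\Ot(\sqrt n)$ iterations of cost $O(n^4)$ each. That method still uses the entire tensor. Among general solvers for SDPs of order $n$ in $n$ variables, the interior point method of \cite{jklps} takes time $\Ot(n^{3.5})$ and also reads all of the data. The cutting plane method of \cite{lsw} takes time $\Ot(n(\nnz+n^\omega))$, where $\nnz$ is the number of nonzero coefficients and $\omega<2.38$ is the matrix multiplication exponent.

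This paper shows that the third-order step can be computed to high accuracy for the price of $\Ot(\sqrt n)$ classical Newton steps. We access the tensor only through \emph{contractions}, which for the Taylor model of $f$ at $x$ are the maps
$$v\mapsto \frac{d}{dt}\nabla^2f(x+tv)\Big|_{t=0}\qquad\text{and}\qquad Z\mapsto\nabla_x\Tr\big(Z\,\nabla^2f(x)\big).$$
Forward and reverse automatic differentiation compute these at a constant multiple of the cost of a program for the Hessian~\cite{griewank}. Our randomized algorithm uses $\Ot(\sqrt n)$ contractions, far fewer than are needed to determine the tensor, together with $\Ot(\sqrt n)$ operations on matrices of order $O(n)$. It assumes that the cubic has a local minimum and that bounds on the norm and conditioning of this minimum are given, and it depends on these bounds only polylogarithmically. It needs no convexity and no starting point. On the class of cubics that it handles, which includes those with non-strict local minima, its number of contractions is optimal up to logarithmic factors.

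The same bound holds for approximately solving a linear matrix inequality (LMI) of order $n$ in at most $n$ bounded variables. If a matrix operation is charged $\Ot(n^\omega)$ time, the resulting running time is $\Ot(\sqrt n(\nnz+n^\omega))$. This is $O(n^{2.88})$, up to logarithmic factors, whenever $\nnz\le n^\omega$. For dense explicit data it only matches \cite{jklps}.

The proof rests on a new iteration for LMIs. A short-step interior point method changes its scaling matrix by $O(1)$ in Frobenius norm per iteration. With Karmarkar's partial updating~\cite{karmarkar}, this leads to $O(\sqrt n)$ rank-one corrections per iteration, and in our setting each correction costs a contraction. Our scaling matrix instead moves by $O(1)$ in \emph{nuclear} norm per iteration on average. To achieve this, we run a damped reflection iteration of Douglas--Rachford type~\cite{lions} on the centrality equation, and we transfer only the large eigenvalues of its state into the scaling.

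Several ingredients come from earlier work. Splitting methods were applied to centrality equations in \cite{abip}. The primal-dual scaling is in the spirit of Nesterov and Todd~\cite{nt}, and the outer loop resembles projection and rescaling algorithms~\cite{chubanov,pena}. Our preconditioner combines matrix probing~\cite{chiu} with deflation, much as \cite{hutch} does for trace estimation. A related square-root saving for learning structured matrices appears in \cite{amsel}. The idea of concealing the randomness of a preconditioner behind accurate, slightly perturbed solves is due to Lee and Sidford~\cite{ls}. Our lower bound uses the Wishart technique of \cite{bhsw}.

\subsection*{Organization and Contributions}

Section~\ref{Sec: Preliminaries} fixes the notation and the cost model. Section~\ref{Sec: Convergence} introduces the new iteration and bounds both its progress and the movement of its scaling (Theorem~\ref{Thm: Phase}). Section~\ref{Sec: Adaptations} implements it with few queries and derives the result for LMIs (Theorem~\ref{Thm: LMI}). Section~\ref{Sec: Cubics} contains the upper and lower bounds for cubics (Theorems~\ref{Thm: Cubic} and~\ref{Thm: Lower}). Section~\ref{Sec: Conclusion} discusses limitations and open questions.

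\section{Preliminaries and Notation}\label{Sec: Preliminaries}

We write $\Sym^N$ for the symmetric matrices of order $N$, with inner product $\ip{A}{B}=\Tr(AB)$ and Frobenius norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. For positive definite matrices, $A\approx_cB$ means $c^{-1}B\preceq A\preceq cB$. The notation $\Ot$ hides polylogarithmic factors, whose arguments are specified in the theorems.

Dropping the constant term, we write a cubic polynomial as
\begin{equation}\label{Eq: Cubic}
p(x)=\frac16x^TH[x]x+\frac12x^TQx+b^Tx,\qquad H[x]\defeq\sum_{i=1}^nx_iH_i,
\end{equation}
where $Q\in\Sym^n$ and $(H_i)_{jk}$ is symmetric in all three indices. Then
$$\nabla p(x)=\tfrac12H[x]x+Qx+b,\qquad \nabla^2p(x)=H[x]+Q,\qquad H[x]y=H[y]x.$$
An algorithm receives $Q$ and $b$. A \emph{contraction} returns either $H[v]$ for a chosen $v\in\R^n$, or $(\ip{H_i}{Z})_{i=1}^n$ for a chosen $Z\in\Sym^n$.

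For a general family $A_1,\dots,A_m\in\Sym^N$, a \emph{query} evaluates one of the three maps
$$\cA(x)=\sum_{i=1}^mx_iA_i,\qquad \cA^*(Z)=(\ip{A_i}{Z})_{i=1}^m,\qquad B(v)=[\,A_1v\ \cdots\ A_mv\,].$$
For explicit data with $m\le N$, a query takes time $O(\nnz+N^2)$. For the family $H_1,\dots,H_n$, symmetry gives $B(v)=H[v]$, so every query is a contraction.

We work in exact real arithmetic. A \emph{matrix operation} is a product, an inversion or a symmetric eigendecomposition of matrices of order $O(N)$, or any $O(N^2)$ scalar operations. Scalar operations include rounding and drawing uniform or Gaussian numbers.

We use three published facts. First, the function
$$\dist(A,B)\defeq\sum_{i=1}^N\big|\log\lambda_i(A^{-1}B)\big|$$
is a congruence-invariant metric on positive definite matrices~\cite[Chapter 6]{bhatia}. Second, let $Z$ be a linear combination of fixed $d_1\times d_2$ matrices whose coefficients are independent standard Gaussians or independent uniform signs. If $\|\Ex ZZ^T\|\le\sigma^2$ and $\|\Ex Z^TZ\|\le\sigma^2$, then by \cite[Theorem 4.1.1]{tropp},
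\begin{equation}\label{Eq: Series}
\Pr\big(\|Z\|^2>2\sigma^2\ell\big)\le(d_1+d_2)e^{-\ell}.
\end{equation}
Third, let $X_1,\dots,X_J\in\Sym^m$ be i.i.d.\ with $0\preceq X_j\preceq\beta I$ and $\Ex X_j\preceq I$. The matrix Bernstein inequality~\cite[Theorem 6.1.1]{tropp} gives
\begin{equation}\label{Eq: Bernstein}
\Pr\Big(\Big\|\frac1J\sum_{j=1}^JX_j-\Ex X_1\Big\|>\frac14\Big)\le2me^{-J/(36\beta)}.
\end{equation}

\section{Convergence of a Method with a Slowly Moving Scaling}\label{Sec: Convergence}

Let $\cL\subseteq\Sym^N$ be a subspace. For an invertible matrix $C$, let $\cL_C\defeq\{C^{-1}AC^{-T}:A\in\cL\}$, and let $\Pi_C$ be the orthogonal projection onto $\cL_C$. We call $W=CC^T$ the \emph{scaling}. Fix the constants
$$\theta=\frac1{32},\qquad\gamma=\frac{\theta}{2\sqrt N},\qquad\zeta=\frac{2^{-15}}{\sqrt N},\qquad K=\lceil256\sqrt N\rceil,$$
and consider the following algorithm.

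\begin{algorithm}[H]
\caption{One Phase of the Clipped Reflection Method}\label{Alg: Phase}
\begin{algorithmic}[1]
\State {\bf Input:} A subspace $\cL$ and a matrix $S^0\succ0$
\State Set $S=S^0$, $C=(S^0)^{1/2}$, $Y=0$
\State {\bf For} $k=1,\dots,K$
\State \quad Let $\Ybar$ be $Y$ with its eigenvalues clipped to $[-\theta,\theta]$
\State \quad Set $E=I-(I-Y^2+\Ybar^2)^{1/2}$ and $V=(\Ybar^2+\gamma^2I)^{1/2}$
\State \quad Set $D=(I+Y)(I-E+\Ybar)^{-1}$ and replace $C$ by $CD^{1/2}$
\State \quad Find $\hat V,\hat E\in\cL_C$ with $\|\hat V-\Pi_CV\|_F\le\zeta$ and $\|\hat E-\Pi_CE\|_F\le\zeta$
\State \quad Set $R=2\hat V-V-\Ybar$ and $\alpha=\min\{1,\theta/\|R\|_F\}$ (with $\alpha=1$ if $R=0$)
\State \quad Replace $Y$ by $\Ybar+\alpha R+2\hat E-E$ and $S$ by $S+2C(\alpha\hat V+\hat E)C^T$
\State \quad Record $S^k=S$ and $W^k=CC^T$
\State {\bf Output:} $S^K$
\end{algorithmic}
\end{algorithm}

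\noindent Without clipping, damping or errors, the iteration is $Y\mapsto(2\Pi_C-\mathrm{id})(Y^2+\gamma^2I)^{1/2}$. Reflections preserve the Frobenius norm, so each iteration adds only the constant $N\gamma^2$ to $\|Y\|_F^2$. Clipping lowers $\|Y\|_F^2$ in proportion to the nuclear norm of the part that is removed, and only this part is moved into the scaling. This is why the scaling moves slowly.

\begin{theorem}\label{Thm: Phase}
Algorithm~\ref{Alg: Phase} is well-defined. With $W^0\defeq S^0$, the following hold for every positive semidefinite $\Sbar\in\cL$ and every $k\in\{1,\dots,K\}$:
\begin{enumerate}
\item[(a)] $S^k\in S^0+\cL$ and $S^k\succ0$;
\item[(b)] $\ip{(S^K)^{-1}}{\Sbar}\le\frac12\ip{(S^0)^{-1}}{\Sbar}$;
\item[(c)] $W^k\approx_2W^{k-1}$ and $\sum_{j=1}^K\dist(W^{j-1},W^j)\le5\sqrt N$;
\item[(d)] $W^k\preceq2S^{k-1}$ and $\ip{(W^k)^{-1}}{\Sbar}\le4\ip{(S^0)^{-1}}{\Sbar}$.
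\end{enumerate}
\end{theorem}

\begin{proof}
The proof has three parts. We
\begin{enumerate}
\item bound the matrices that occur in one iteration,
\item use $\|Y\|_F^2$ as a potential to control the step sizes and the scaling, and
\item build a nearly feasible dual matrix that certifies the progress.
\end{enumerate}
A superscript $+$ denotes a value at the end of the current iteration.

\medskip\noindent\emph{Part 1.} We show by induction that $\|Y-\Ybar\|_F\le2\theta$ in Step 4. This is clear in the first iteration. Suppose that it holds in the current one, so that $\|Y\|\le3\theta$, and put $\Delta\defeq Y^2-\Ybar^2$. The matrices $\Ybar,\Delta,E,V,D$ are functions of $Y$, so they commute. If $y$ is an eigenvalue of $Y$ and $\bar y$ is its clipped value, then
\begin{equation}\label{Eq: Excess}
2\theta|y-\bar y|\le y^2-\bar y^2\le4\theta|y-\bar y|.
\end{equation}
Hence $\Delta\succeq0$ and $\|\Delta\|_F\le8\theta^2=\theta/4$, which gives
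\begin{equation}\label{Eq: Sizes}
0\preceq E\preceq\Delta,\qquad\|E\|_F\le\theta/4,\qquad\|V\|\le2\theta,\qquad I-E\pm\Ybar\succeq\tfrac12I.
\end{equation}
In particular, $D$ is well-defined and positive definite. The map $\cR\defeq2\Pi_{C^+}-\mathrm{id}$ is a self-adjoint isometry, so
$$\|Y^+-\Ybar\|_F\le\alpha\|R\|_F+\|\cR E\|_F+2\zeta\le2\theta.$$
Clipping is the Frobenius projection onto $\{Z:\|Z\|\le\theta\}$, and this set contains $\Ybar$. This completes the induction.

The definition of $E$ gives $(I-E+\Ybar)(I-E-\Ybar)=I-Y^2$, and therefore
\begin{equation}\label{Eq: Rescale}
D^{-1}(I+Y)=I-E+\Ybar,\qquad D(I-Y)=I-E-\Ybar.
\end{equation}
Let $d$ and $e$ be the eigenvalues of $D$ and $E$ that correspond to $y$. If $|y|\le\theta$, then $d=1$. If $y>\theta$, then
$$0\le d-1=\frac{y-\theta+e}{1-e+\theta}\le2|y-\bar y|\le4\theta.$$
If $y<-\theta$, the second identity in (\ref{Eq: Rescale}) gives the same bounds for $d^{-1}-1$. Since $W^+=CDC^T$, we obtain $W^+\approx_2W$, and (\ref{Eq: Excess}) yields
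\begin{equation}\label{Eq: Movement}
\dist(W,W^+)\le\Tr(\Delta)/\theta.
\end{equation}

\medskip\noindent\emph{Part 2.} Define $V'\defeq\cR(2\hat V-V)$ and $E'\defeq\cR(2\hat E-E)$. These are within $2\zeta$ of $V$ and $E$ in Frobenius norm. We have $Y^+=\Ybar+\alpha R+\cR E'$, where
$$\Ybar+\alpha R=(1-\alpha)\Ybar+\alpha\cR V'=\cR V'-(1-\alpha)R.$$
Expanding the square gives
\begin{align}
\|Y^+\|_F^2={}&(1-\alpha)\|\Ybar\|_F^2+\alpha\|V'\|_F^2+2\ip{V'}{E'}+\|E'\|_F^2\label{Eq: Energy 1}\\
&-(1-\alpha)\big(\alpha\|R\|_F^2+2\ip{R}{\cR E'}\big).\label{Eq: Energy 2}
\end{align}
We bound the two lines separately. If $\alpha<1$, then $\alpha\|R\|_F=\theta\le\|R\|_F$. Since $\|E'\|_F\le\theta/3$, the quantity (\ref{Eq: Energy 2}) is at most $-(1-\alpha)\theta^2/3$. This bound also holds when $\alpha=1$.

Removing the primes changes the right-hand side of (\ref{Eq: Energy 1}) by at most
$$8\zeta(\|V\|_F+\|E\|_F)+16\zeta^2\le\zeta\sqrt N\le\theta^2/24.$$
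Moreover, $\|V\|_F^2=\|\Ybar\|_F^2+\theta^2/4$ and $\|\Ybar\|_F^2=\|Y\|_F^2-\Tr(\Delta)$. By (\ref{Eq: Sizes}),
$$2\ip{V}{E}+\|E\|_F^2\le(4\theta+\theta/4)\Tr(E)\le\tfrac12\Tr(\Delta).$$
Altogether,
$$\|Y^+\|_F^2\le\|Y\|_F^2-\frac12\Tr(\Delta)+\frac{7\theta^2}{12}\Big(\alpha-\frac12\Big).$$
We sum this over the phase, which starts from $Y=0$, and find
\begin{equation}\label{Eq: Sums}
\sum_{k=1}^K\alpha_k\ge\frac K2,\qquad\sum_{k=1}^K\Tr(\Delta_k)\le\frac{7\theta^2K}{12}.
\end{equation}
By (\ref{Eq: Movement}), the total movement of the scaling is at most $7\theta K/12\le5\sqrt N$. This proves (c).

\medskip\noindent\emph{Part 3.} For the analysis, define a matrix $X$ that starts at $(S^0)^{-1}$ and is updated by
$$X^+=X+2(C^+)^{-T}\big(\alpha(V-\hat V)+E-\hat E\big)(C^+)^{-1}.$$
Define $\Phi$ and $\Psi$, both initially zero, through
$$S=C(I+Y)C^T+\Phi,\qquad X=C^{-T}(I-Y)C^{-1}+\Psi.$$
By (\ref{Eq: Rescale}), the same matrices $S$ and $X$ can be written in the new scaling as
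\begin{equation}\label{Eq: New scaling}
S=C^+(I-E+\Ybar)(C^+)^T+\Phi,\qquad X=(C^+)^{-T}(I-E-\Ybar)(C^+)^{-1}+\Psi.
\end{equation}
Substituting the definitions of $R$ and $Y^+$ verifies that
\begin{align*}
I-E+\Ybar+2(\alpha\hat V+\hat E)&=I+Y^++\alpha(V+\Ybar),\\
I-E-\Ybar+2\big(\alpha(V-\hat V)+E-\hat E\big)&=I-Y^++\alpha(V-\Ybar).
\end{align*}
Consequently,
\begin{equation}\label{Eq: Surplus}
\begin{bmatrix}\Phi^+-\Phi&\alpha\gamma I\\ \alpha\gamma I&\Psi^+-\Psi\end{bmatrix}
=\alpha\begin{bmatrix}C^+&0\\0&(C^+)^{-T}\end{bmatrix}
\begin{bmatrix}V+\Ybar&\gamma I\\ \gamma I&V-\Ybar\end{bmatrix}
\begin{bmatrix}C^+&0\\0&(C^+)^{-T}\end{bmatrix}^T\succeq0,
\end{equation}
because the commuting matrices $V\pm\Ybar$ are positive definite with product $\gamma^2I$. Thus $\Phi,\Psi\succeq0$ throughout. Since $I+Y\succ0$ and the increments of $S$ lie in $\cL$, this proves (a). From (\ref{Eq: Sizes}) and (\ref{Eq: New scaling}) we also get $W^+\preceq2S$ and $(W^+)^{-1}\preceq2X$.

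The matrix $\widetilde S\defeq(C^+)^{-1}\Sbar(C^+)^{-T}$ is positive semidefinite and lies in $\cL_{C^+}$. Hence
$$\ip{X^+-X}{\Sbar}\le4\zeta\|\widetilde S\|_F\le4\zeta\Tr(\widetilde S)=4\zeta\ip{(W^+)^{-1}}{\Sbar}\le8\zeta\ip{X}{\Sbar}.$$
As $(1+8\zeta)^K\le2$, we have $\ip{X}{\Sbar}\le2\ip{(S^0)^{-1}}{\Sbar}$ throughout the phase. This proves (d).

Finally, we sum (\ref{Eq: Surplus}) over the phase. At the end $S\succeq\Phi$ and $X\succeq\Psi$, so
$$\begin{bmatrix}S&\sigma I\\ \sigma I&X\end{bmatrix}\succeq0,\qquad\text{where }\sigma=\gamma\sum_{k=1}^K\alpha_k\ge2$$
by (\ref{Eq: Sums}). A Schur complement gives $X\succeq4S^{-1}$, and taking the inner product with $\Sbar$ proves (b).
\end{proof}

\section{Adaptations for Limited Access to the Data}\label{Sec: Adaptations}

Now let $\cL$ be the span of linearly independent matrices $A_1,\dots,A_m\in\Sym^N$, with $m\le N$. Only Step 7 of Algorithm~\ref{Alg: Phase} uses these matrices. For $M_1,M_2\in\Sym^N$, define $\Gamma(M_1,M_2)\in\Sym^m$ by
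$$\Gamma(M_1,M_2)_{ij}\defeq\Tr(A_iM_1A_jM_2),\qquad\text{and let}\qquad G(W)\defeq\Gamma(W^{-1},W^{-1}).$$
The map $\Gamma$ is bilinear and symmetric in its two arguments. It takes positive semidefinite pairs to positive semidefinite matrices, and so it is monotone on such pairs. The normal equations for a projection read
\begin{equation}\label{Eq: Normal}
\Pi_CZ=C^{-1}\cA(x)C^{-T},\qquad\text{where}\quad G(CC^T)x=\cA^*(C^{-T}ZC^{-1}).
\end{equation}
Multiplying a vector by $G(W)$ takes two queries, since $G(W)x=\cA^*(W^{-1}\cA(x)W^{-1})$. It therefore suffices to maintain a preconditioner. We use the identity
\begin{equation}\label{Eq: Slice}
\Gamma(M,vv^T)=B(v)^TMB(v).
\end{equation}
It shows that after a change of rank $O(1)$ in its arguments, $\Gamma$ can be updated with $O(1)$ queries and matrix operations.

\subsection{Maintaining a Preconditioner}

Let $\Lambda\ge\max\{N,2\}$ satisfy $G(I)\approx_\Lambda I$. Consider a procedure that holds a matrix $\Wt$, initially $I$ and always satisfying $\Wt\approx_\Lambda I$. The procedure issues at most $\Lambda$ requests, each of which may depend on earlier answers. There are three types of request.
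\begin{enumerate}
\item A \emph{solve} supplies $C$ with $CC^T\approx_2\Wt$ and $Z\in\Sym^N$ with $\|Z\|_F\le\Lambda$. It asks for a vector $x$ with $\|C^{-1}\cA(x)C^{-T}-\Pi_CZ\|_F\le1/\Lambda$.
\item An \emph{update} replaces $\Wt$ by some $\Wt'\approx_2\Wt$ such that $\Wt'-\Wt$ has rank one.
\item A \emph{reset} replaces $\Wt$ by an arbitrary $\Wt'\approx_2\Wt$.
\end{enumerate}

\begin{proposition}\label{Prop: Maintain}
Suppose that a matrix $G_0\approx_2G(I)$ is given. With probability at least $1-1/\Lambda$, a sequence of $k_s$ solves, $k_u$ updates and $k_r$ resets can be served with
$$\big(k_s+k_u+(k_r+1)\sqrt N\big)\polylog\Lambda$$
queries and matrix operations.
\end{proposition}

\begin{proof}
Let $\ell=\lceil c\log\Lambda\rceil$ for a large absolute constant $c$, and put
$$\tau=4\ell^{1/2}N^{1/4},\qquad\beta=16\tau^2\ell,\qquad J=\lceil\beta\ell\rceil=O(\ell^3\sqrt N).$$
We call a probability \emph{negligible} if it is at most $(\Lambda\ell)^{O(1)}e^{-\Omega(\ell)}$. Only $(\Lambda\ell)^{O(1)}$ events of negligible probability are excluded below, so their union has probability at most $1/\Lambda$ when $c$ is large. Write $G\defeq G(\Wt)$, and note that $G\approx_{\Lambda^3}I$ at all times.

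\medskip\noindent\emph{Solves.} Given a preconditioner within a factor $8$ of $G(CC^T)$, Richardson iteration solves (\ref{Eq: Normal}) to Euclidean accuracy $\Lambda^{-4}e^{-\ell}$ in $O(\ell+\log(1+\|Z\|_F))$ steps. We round the result to the nearest point of a grid of width $\Lambda^{-4}$ that has a fresh, uniformly random shift. Except with probability $me^{-\ell}$, this gives the same point as rounding the exact solution. Rounding the exact solution changes $C^{-1}\cA(x)C^{-T}$ by at most $\Lambda^{3/2}\Lambda^{-4}\sqrt m\le1/\Lambda$ in Frobenius norm.

\medskip\noindent\emph{The preconditioner.} We treat the start as a reset. At each reset, we apply to the $A_i$ and to all later scalings the congruence that makes the new $\Wt$ equal to $I$. This leaves $G$ unchanged and adds $O(1)$ matrix operations to each query. We then set $P=I$, draw independent uniform sign vectors $v_1,\dots,v_J\in\R^N$, and put $\Omega=\frac1J\sum_jv_jv_j^T$.

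Until the next reset, $P$ is an orthogonal projector with $\Wt^{-1}P=P$. In particular $P\preceq\Wt^{-1}$, and so $\Gamma(P,P)\preceq G$. To \emph{deflate} a unit vector $e$ in the range of $P$ means to replace $P$ by $P-ee^T$. An update changes $\Wt^{-1}$ by a multiple of some $uu^T$, and we preserve $\Wt^{-1}P=P$ by deflating $Pu/\|Pu\|$ if $Pu\ne0$. We maintain
$$\hat G\defeq\big(G-\Gamma(P,P)\big)+\Gamma(P,P\Omega P).$$
The first term is zero at a reset, so by (\ref{Eq: Slice}) initializing $\hat G$ costs $O(J)$ queries and matrix operations. An update or a deflation changes each of $\Wt^{-1}$, $P$ and $P\Omega P$ by rank at most two, and so costs $O(1)$.

After every update and reset we run the following test. Draw $\ell$ independent vectors $g\sim\mathcal N(0,G^{-1})$, and form $F=P\cA(g)P$ for each. Such a $g$ is the solution of (\ref{Eq: Normal}) when $C=\Wt^{1/2}$ and $Z$ is a standard Gaussian element of $\Sym^N$, for which $\|Z\|_F\le N\ell$ except with negligible probability. We compute it by a solve with the previous preconditioner. Since $\Gamma(P,P)\preceq G$, the rounded solution gives a matrix $\hat F$ with $\|\hat F-F\|\le1$. If some $\hat F$ has norm greater than $\tau$, we deflate one of its eigenvectors of largest absolute eigenvalue and repeat the test with new samples. Otherwise the test ends, and $\hat G$ becomes the preconditioner.

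\medskip\noindent\emph{The ideal run.} Consider the run in which every solve returns the rounded exact solution. This run never uses a preconditioner, so it is independent of the vectors $v_j$. We claim that in this run, except with negligible probability,
\begin{enumerate}
\item[(i)] the tests make $O(\sqrt N\log\Lambda)$ deflations between consecutive resets, and
\item[(ii)] $\hat G\approx_2G$ whenever a test ends.
\end{enumerate}
Changing a scaling by a factor $2$ changes $G$ by at most a factor $4$. Hence (ii) provides every solve with a preconditioner within a factor $8$. By induction on the solves, the actual run then coincides with the ideal one except with negligible probability, and (i) gives the stated cost.

For both claims, condition on the state before a round of the test, and let $\Sigma\defeq\Ex F^2$.

To prove (i), let $P_0$ be the spectral projector of $\Sigma$ for the eigenvalues that are at most $\sqrt N$. Then $\Ex(P_0FP_0)^2\preceq P_0\Sigma P_0\preceq\sqrt NI$. By (\ref{Eq: Series}), except with negligible probability, all samples of the round satisfy $\|P_0\hat FP_0\|\le\tau/2$. If $e$ is deflated because of $\hat F$, then
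$$\tau<\|\hat F\|=|e^T\hat Fe|\le\tau/2+2\|\hat F\|\,\|e-P_0e\|.$$
Thus $\|e-P_0e\|\ge1/4$, and $e^T\Sigma e\ge\sqrt N/16$.

Now consider the potential $\log\det(\Gamma(P,P)+\Lambda^{-3}I)$. It ranges over an interval of length $O(m\log\Lambda)$ and does not increase between resets. Deflating $e$ lowers $\Gamma(P,P)$ by at least $\Gamma(P,ee^T)$ in the semidefinite order, and $\Gamma(P,P)+\Lambda^{-3}I\preceq2G$. By concavity of $\log\det$, the potential drops by at least
$$\tfrac12\ip{G^{-1}}{\Gamma(P,ee^T)}=\tfrac12\Ex\|Fe\|^2=\tfrac12e^T\Sigma e\ge\sqrt N/32.$$
Since $m\le N$, this proves (i).

To prove (ii), let $w$ be a top unit eigenvector of $\Sigma$. The centered Gaussian vector $Fw$ satisfies $\Ex\|Fw\|^2=\|\Sigma\|$ and $\Ex\|Fw\|^4\le3\|\Sigma\|^2$. By the Paley--Zygmund inequality, $\|F\|^2\ge\|\Sigma\|/2$ with probability at least $1/12$. So, except with negligible probability, the test ends only when $\|\Sigma\|\le8\tau^2$. In such a state, put $Z_j\defeq PB(Pv_j)G^{-1/2}$. The $v_j$ are independent of the state, and
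$$\Ex Z_j^TZ_j=G^{-1/2}\Gamma(P,P)G^{-1/2}\preceq I,\qquad\Ex Z_jZ_j^T=\Sigma,\qquad\|Z_j\|^2\le\|v_j\|^2=N.$$
By (\ref{Eq: Series}), $\Pr(\|Z_j\|^2>\beta)\le2Ne^{-\ell}$. Let $X_j$ equal $Z_j^TZ_j$ if $\|Z_j\|^2\le\beta$, and zero otherwise. This truncation changes the mean by at most $2N^2e^{-\ell}\le1/4$ in norm. Except with negligible probability, it changes none of the samples. Applying (\ref{Eq: Bernstein}) to the $X_j$ gives, again except with negligible probability,
$$\big\|G^{-1/2}(\hat G-G)G^{-1/2}\big\|=\Big\|\frac1J\sum_{j=1}^JZ_j^TZ_j-\Ex Z_1^TZ_1\Big\|\le\frac12.$$
This proves (ii).
\end{proof}

\subsection{Solving a Linear Matrix Inequality}

We now combine Theorem~\ref{Thm: Phase} with Proposition~\ref{Prop: Maintain}.

\begin{theorem}\label{Thm: LMI}
Let $A_0,\dots,A_m\in\Sym^d$ have entries in $[-1,1]$, where $1\le m\le d$, and let $\epsilon,\delta\in(0,1/2)$. There is a randomized algorithm that uses $\sqrt d\,\polylog(d/(\epsilon\delta))$ queries to this family and matrix operations, and that either reports failure or returns $x$ with
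$$\|x\|_\infty\le3,\qquad A_0+\sum_{i=1}^mx_iA_i\succeq-\epsilon I.$$
If $A_0+\sum_i\xbar_iA_i\succeq0$ for some $\xbar\in[-1,1]^m$, then it reports failure with probability at most $\delta$.
\end{theorem}

\begin{proof}
Put $\nu=1/(3d^2)$ and $N=d+2m$. Let $\cL$ be the range of the block diagonal map
$$\cA(t,x)\defeq\nu\Big(tA_0+\sum_{i=1}^mx_iA_i+\frac{\epsilon t}2I\Big)\oplus\Diag(2t\mathbf 1+x)\oplus\Diag(2t\mathbf 1-x),$$
which has $m+1\le N$ variables. A query to this map costs one query to the original family and $O(1)$ matrix operations. The first block has Frobenius norm at most $\|(t,x)\|$, and the other two contribute $8mt^2+2\|x\|^2$ to the squared norm. Hence $G_0=\Diag(8m,2,\dots,2)$ satisfies $G_0\approx_2G(I)$.

Starting from $S=I$, we run Algorithm~\ref{Alg: Phase} repeatedly, using each output as the next input. We keep track of the coordinates $(t,x)$ for which $S=I+\cA(t,x)$, and we stop after the first iteration with $t\ge2/(\nu\epsilon)$. Since $S\succ0$, we always have $|x_i|<2t+1$. When we stop, this inequality and the first block of $S$ show that $x/t$ has the required properties. Before we stop, $\|S\|\le(d/\epsilon)^{O(1)}$.

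Suppose that $\xbar$ exists, and let $\Sbar=\cA(1,\xbar)$. Then $\Sbar\succeq\frac{\nu\epsilon}2I$ and $\Tr(\Sbar)=O(d)$. After $j$ phases, Theorem~\ref{Thm: Phase}(b) gives
$$\frac{\nu\epsilon}2\Tr(S^{-1})\le\ip{S^{-1}}{\Sbar}\le2^{-j}\Tr(\Sbar).$$
So we stop within $O(\log(d/\epsilon))$ phases. By this bound and Theorem~\ref{Thm: Phase}(d), all scalings are within a factor $(d/\epsilon)^{O(1)}$ of $I$.

We carry out Step 7 by Proposition~\ref{Prop: Maintain}, with $\Lambda$ a sufficiently large fixed power of $d/(\epsilon\delta)$. At the start of a phase, we move $\Wt$ to $W^0=S$ by $O(\log\Lambda)$ resets along the path $\Wt^{1/2}(\Wt^{-1/2}S\Wt^{-1/2})^s\Wt^{1/2}$, $0\le s\le1$.

Within a phase, we restore $W\approx_2\Wt$ after each execution of Step 6 as follows. While $\Wt^{-1/2}W\Wt^{-1/2}$ has a unit eigenvector $w$ with eigenvalue above $2$ or below $1/2$, we replace $\Wt$ by
$$\Wt^{1/2}(I+ww^T)\Wt^{1/2}\qquad\text{or}\qquad\Wt^{1/2}(I-\tfrac12ww^T)\Wt^{1/2},$$
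respectively. Each replacement is an update, and it lowers $\dist(\Wt,W)$ by exactly $\log2$. By Theorem~\ref{Thm: Phase}(c), we have $\Wt\approx_4W$ throughout, and by the triangle inequality there are at most $5\sqrt N/\log2$ updates per phase.

A phase thus consists of $O(\sqrt N)$ solves, updates and other matrix operations, and $O(\log\Lambda)$ resets. Proposition~\ref{Prop: Maintain} gives the stated cost with probability at least $1-\delta$. We report failure if this budget or any of the bounds above is exceeded, or if a final query shows that the output is not as required.
\end{proof}

\section{Local Minima of Cubic Polynomials}\label{Sec: Cubics}

\subsection{The Third-Order Newton Step}

The SDP of \cite{az,zhang} has about $n^2/2$ variables, which is too many for Theorem~\ref{Thm: LMI}. We keep only its first semidefinite constraint and use its equality constraints to eliminate the matrix variable. Up to a sign and a shift of the scalar variable, this leaves the matrix
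$$M(x,y)\defeq\begin{bmatrix}H[x]+Q&Qx+2b\\(Qx+2b)^T&2b^Tx+y\end{bmatrix},$$
which is affine in $(x,y)\in\R^n\times\R$. The next proposition shows that it retains the information we need.

\begin{proposition}\label{Prop: Compact}
Suppose that $\nabla p(\xbar)=0$, and put $\bar Q\defeq\nabla^2p(\xbar)$ and $\bar y\defeq-\xbar^TQ\xbar-4b^T\xbar$. Then for all $x$ and $y$,
$$\begin{bmatrix}I&\xbar\\0&1\end{bmatrix}^TM(x,y)\begin{bmatrix}I&\xbar\\0&1\end{bmatrix}
=\begin{bmatrix}\nabla^2p(x)&\bar Q(x-\xbar)\\(x-\xbar)^T\bar Q&y-\bar y\end{bmatrix}.$$
\end{proposition}

\begin{proof}
Stationarity says that $\bar Q\xbar+Q\xbar+2b=0$. Since $H[x]\xbar=H[\xbar]x$, the off-diagonal block is
$$(H[x]+Q)\xbar+Qx+2b=\bar Qx+Q\xbar+2b=\bar Q(x-\xbar).$$
The last diagonal entry is $2\nabla p(\xbar)^Tx+\xbar^TQ\xbar+4b^T\xbar+y=y-\bar y$.
\end{proof}

We can now prove our main result. Dividing $p$ by any upper bound on its coefficients achieves the normalization that it assumes.

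\begin{theorem}\label{Thm: Cubic}
Let $\rho\ge1$ and $r,\epsilon,\delta\in(0,1/2)$ be given. Let $p$ be a cubic of the form (\ref{Eq: Cubic}) in which all entries of $H_i$, $Q$ and $b$ lie in $[-1,1]$. Suppose that $p$ has a local minimum $\xbar$ with
$$\|\xbar\|\le\rho\qquad\text{and}\qquad p(x)\ge p(\xbar)\ \text{ whenever }\|x-\xbar\|\le r.$$
There is a randomized algorithm that uses $\sqrt n\,\polylog\big(n\rho/(r\epsilon\delta)\big)$ contractions and matrix operations, and with probability at least $1-\delta$ returns $x$ such that
$$\|\nabla p(x)\|\le\epsilon,\qquad\nabla^2p(x)\succeq-\epsilon I,\qquad\|\nabla^2p(\xbar)(x-\xbar)\|\le\epsilon.$$
\end{theorem}

\begin{proof}
We use the notation of Proposition~\ref{Prop: Compact}. Let $\eta\in(0,1/2)$ be a tolerance to be chosen, and let $\Theta$ denote a bound of the form $(2n\rho)^{O(1)}$ that may change from line to line.

We have $|\bar y|\le5n\rho^2$. Since $\bar Q\succeq0$, Proposition~\ref{Prop: Compact} gives $M(\xbar,y)\succeq0$ for all $y\ge\bar y$. For fixed $y$ with $|y|\le5n\rho^2$, the affine map $\xi\mapsto M(\rho\xi,y)/(5n\rho^2)$ has order $n+1$, has $n$ variables, and has coefficients in $[-1,1]$. A query to it takes one contraction and $O(n^2)$ scalar operations. By Theorem~\ref{Thm: LMI}, we can therefore search for $x$ with
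\begin{equation}\label{Eq: Approx}
\|x\|_\infty\le3\rho,\qquad M(x,y)\succeq-\eta I,
\end{equation}
and the search succeeds with high probability whenever $y\ge\bar y$.

We first run the search at $y=5n\rho^2$. We then bisect the interval $[-5n\rho^2,5n\rho^2]$, moving the upper end after a success and the lower end after a failure. We divide the failure probability $\delta$ among the $O(\log(n\rho/\eta))$ calls. With probability at least $1-\delta$, the lower end never exceeds $\bar y$, and we obtain a solution of (\ref{Eq: Approx}) with $y\le\bar y+\eta$.

The upper left block of (\ref{Eq: Approx}) gives $\nabla^2p(x)\succeq-\eta I$. Put $u=x-\xbar$ and $\eta'=(1+\rho)^2\eta$. By Proposition~\ref{Prop: Compact},
$$\begin{bmatrix}\nabla^2p(x)+\eta'I&\bar Qu\\u^T\bar Q&\eta+\eta'\end{bmatrix}\succeq0.$$
Hence $\|\bar Qu\|^2\le\Theta\eta$. With $s\defeq\eta^{1/4}$, it follows that $u^T\bar Qu\le\Theta s^2$.

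Since $\nabla p(x)=\bar Qu+\frac12H[u]u$, it remains to bound $H[u]u$. Write $q(h)\defeq h^TH[h]h$, so that $p(\xbar+h)-p(\xbar)=\frac12h^T\bar Qh+\frac16q(h)$. Local minimality at the two points $\xbar\pm rh/\|h\|$ gives
$$|q(h)|\le\frac3r\|h\|\,h^T\bar Qh\qquad\text{for all }h\in\R^n.$$
For a unit vector $w$, this implies $|q(u\pm sw)|\le\Theta s^2/r$. The identity
$$q(u+sw)-q(u-sw)=6s\,w^TH[u]u+2s^3q(w)$$
now yields $\|H[u]u\|\le\Theta s/r$. Taking $\eta$ to be a sufficiently large fixed power of $r\epsilon/(n\rho)$ gives all three conclusions.
\end{proof}

\begin{corollary}\label{Cor: Step}
Let $p$ be normalized as in Theorem~\ref{Thm: Cubic}, and let $\rho\ge1$ and $\mu,\epsilon,\delta\in(0,1/2)$ be given. Suppose that $p$ has a local minimum $\xbar$ with $\|\xbar\|\le\rho$ and $\nabla^2p(\xbar)\succeq\mu I$. Then a point $x$ with $\|x-\xbar\|\le\epsilon$ can be found with probability at least $1-\delta$ using $\sqrt n\,\polylog\big(n\rho/(\mu\epsilon\delta)\big)$ contractions and matrix operations.
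\end{corollary}

\begin{proof}
We have $|h^TH[h]h|\le n^{3/2}\|h\|^3$, so the hypothesis of Theorem~\ref{Thm: Cubic} holds with $r=\mu n^{-3/2}$. Apply that theorem with tolerance $\mu\epsilon$.
\end{proof}

When $p$ is the Taylor model at an iterate, $\xbar$ is the third-order Newton step. The corollary approximates this step itself, with no part of the tensor dropped from the model. Under the hypotheses of \cite[Theorem 3.2]{zhang}, for example, a step computed to accuracy $\epsilon_k$ satisfies $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^3+\epsilon_k$, with the constant $C$ of that theorem.

\subsection{A Matching Lower Bound}

We end by showing that the exponent $1/2$ in Theorem~\ref{Thm: Cubic} cannot be improved, even if all other computation is free. The hard instances have non-strict local minima, so the bound does not apply to Corollary~\ref{Cor: Step}.

\begin{theorem}\label{Thm: Lower}
Let $\rho=n$, $r=n^{-4}$ and $\epsilon=n^{-3}$. Consider a randomized algorithm that receives $Q$ and $b$ and makes at most $T$ contractions. Suppose that for every cubic satisfying the hypotheses of Theorem~\ref{Thm: Cubic}, it returns $x$ with $\nabla^2p(x)\succeq-\epsilon I$ with probability at least $2/3$. Then $T=\Omega(\sqrt n)$.
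\end{theorem}

\begin{proof}
Let $n$ be large, and put $k=\lfloor\sqrt n\rfloor-1$ and $m=k^2$. Let $\mat:\R^m\to\R^{k\times k}$ arrange a vector as a square matrix. For $A\in\Sym^m$, define a cubic in $(u,y,z)\in\R^{m-1}\times\R^k\times\R^k$ by
$$p_A(u,y,z)\defeq\frac1{2m}\,y^T\mat\big(A(1,u)\big)z+\frac\epsilon2\big(\|y\|^2+\|z\|^2\big),$$
and add unused variables to reach dimension $n$.

We first simulate the algorithm by matrix-vector products with $A$. We have $b=0$, and one product determines $Q$. The matrix $H[(u,y,z)]$ is determined by the products of $A$ with $(0,u)$ and with the $2k$ vectors $\mat^{-1}(e_iz^T)$ and $\mat^{-1}(ye_i^T)$. The contraction with a matrix $Z$ is determined by the products with $\mat^{-1}(Z_{yz})$ and with the $2k$ columns of the blocks $Z_{uy}$ and $Z_{uz}$, each padded by a leading zero. One last product lets us test whether the output satisfies
\begin{equation}\label{Eq: Test}
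\|A(1,u)\|<\frac1{10m}.
\end{equation}
The whole test uses at most $t\defeq(2k+1)T+2$ products.

Let $\mathcal W_m(s)$ be the law of $UU^T$, where $U\in\R^{m\times s}$ has independent standard Gaussian entries. Suppose that $A\sim\mathcal W_m(m-1)$. Its kernel is a uniformly random line. So with probability $1-o(1)$, the entries of $A$ are at most $2m$ in absolute value, and $A(1,\bar u)=0$ for some $\bar u$ with $\|\bar u\|\le n$. In this event $\|A\|\le2m^2$. Hence $\frac1{2m}\|\mat(A(1,u))\|\le\epsilon$ whenever $\|u-\bar u\|\le r$, and $p_A\ge0$ at all such points. Thus $p_A$ satisfies the hypotheses with $\xbar=(\bar u,0,0)$.

At a correct output, the $(y,z)$ block of the Hessian shows that $\frac1{2m}\|\mat(A(1,u))\|\le2\epsilon$. Then $\|A(1,u)\|\le4m\epsilon\sqrt k$, which implies (\ref{Eq: Test}) for large $n$. So the test accepts with probability at least $2/3-o(1)$.

Now suppose that $A\sim\mathcal W_m(m+2)$. The inverse Wishart formula $\Ex A^{-1}=I/(s-m-1)$ gives $\Ex\Tr(A^{-1})=m$. By Markov's inequality, $\lambda_{\min}(A)\ge1/(10m)$ with probability at least $9/10$. So the test accepts with probability at most $1/10$.

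It remains to show that $t\le m/25$ products cannot separate the two laws this well. We may fix the randomness of the algorithm and assume that its query vectors are orthonormal. In an orthonormal basis that begins with the first of them, a matrix $A\sim\mathcal W_m(s)$ has the form
$$\begin{bmatrix}a&\sqrt a\,g^T\\ \sqrt a\,g&gg^T+A'\end{bmatrix},\qquad a\sim\chi^2_s,\quad g\sim\mathcal N(0,I),\quad A'\sim\mathcal W_{m-1}(s-1),$$
with $a$, $g$ and $A'$ independent. This follows by splitting the other rows of $U$ into their components along and orthogonal to its first row. The first answer is equivalent to $(a,g)$, and the later products are equivalent to products with $A'$.

By induction and the chain rule, the Kullback--Leibler divergence between the two transcripts is the sum of $\mathrm{KL}(\chi_j^2\,\|\,\chi_{j+3}^2)$ over $m-t\le j\le m-1$. Let $\varphi$ be the logarithm of the gamma function. Since $\varphi''(a)\le2/a$ for $a\ge1$,
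$$\mathrm{KL}(\chi_j^2\,\|\,\chi_{j+3}^2)=\varphi\Big(\frac{j+3}2\Big)-\varphi\Big(\frac j2\Big)-\frac32\varphi'\Big(\frac j2\Big)\le\frac9{2j}.$$
For $t\le m/25$ the sum is at most $1/5$. By Pinsker's inequality, the two acceptance probabilities then differ by less than $1/3$, which is a contradiction. Hence $(2k+1)T+2>k^2/25$, and $T=\Omega(\sqrt n)$.
\end{proof}

\section{Conclusion}\label{Sec: Conclusion}

For a cubic with a local minimum, finding an approximate second-order point takes $\sqrt n$ contractions in the worst case, up to logarithmic factors, and the same number of matrix operations suffices. A well-defined third-order Newton step can therefore be approximated for the cost of $\Ot(\sqrt n)$ classical steps, without forming the tensor or calling an SDP solver. Our analysis is in exact arithmetic, and its constants and logarithmic factors are large. We have not studied numerical stability or run experiments.

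Several questions remain. The lower bound leaves open whether strict local minima can be found with fewer contractions while keeping a polylogarithmic dependence on their conditioning. We also do not know whether the bound of Theorem~\ref{Thm: Cubic} can be reached by contractions with vectors alone. When the model has no local minimum, \cite{zhang} proposes minimizing it over the region where it is convex, and it would be useful to solve that problem at the same cost. Finally, Theorem~\ref{Thm: Phase} holds for an arbitrary subspace, so it may also help in other conic problems where maintaining the linear system is the main expense.

\end{document}
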